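# Semidefinite Alternative Theorems for Convex Quartic Inequalities up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every convex quartic form in $n$ variables, SOS-convex or not, lies within a factor $3+\epsilon$ of a function with an explicit semidefinite representation of size $O(\epsilon^{-1}n\log n)$. For an arbitrary convex polynomial of degree four, the same holds with the factor $20$ for its height above a tangent plane. The construction repeatedly averages a gauge on the semidefinite cone with its dual under the Hessian pairing. It yields an approximate theorem of the alternative for convex quartic inequality systems that needs no constraint qualification. It also yields a single semidefinite program (SDP) that finds, up to these factors, the value of a robust program whose objective is an uncertain nonnegative combination of nonnegative convex quartics. Finally, assuming the conjectured hardness of detecting a spiked tensor, we show that degree four is the limit: in any even degree $d\ge 6$, no convex model that can be built and solved in polynomial time achieves even the factor $n^{1/20}$.

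**Keywords:** Theorems of the alternative, convex polynomials, semidefinite programming, robust optimization

## 1 Introduction

A theorem of the alternative is useful in computation when its certificate can be found and checked efficiently. Jeyakumar and Li [12] obtained such a theorem for SOS-convex polynomial inequalities. Infeasibility is always witnessed by a sum of squares identity, with no constraint qualification, and the values of related robust programs are values of single SDPs. Guo, Guo and Li [10] recently extended this approach to Jensen-type polynomials.

Both theories concern classes in which every nonnegative polynomial is a sum of squares. Convex quartics do not form such a class [7, 20], and recognizing them is NP-hard [3]. The sum of squares certificate can then fail completely. If $f$ is a convex quartic form that is not a sum of squares, then $f+c$ is not a sum of squares for any constant $c$, so even the infeasibility of $f(x)+1\le0$ goes uncertified.

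We ask whether convexity alone is enough for some other small SDP to work. Helton and Nie [11] give exact semidefinite representations under curvature assumptions, but with no polynomial bound on their size. The general approximations of norms by John [13] and Barvinok [5] lose a power of $n$ at polynomial size; see also [2]. Convex polynomials can be approximately minimized over polyhedra in polynomial time [21], but tractability does not imply the existence of a small SDP, as the perfect matching polytope shows [17]. We know of no earlier SDP of polynomial size that approximates all convex quartics within a factor independent of $n$.

**Contributions.** We first show that every convex quartic form $f$ satisfies $f\le\Phi\le 3n^{2/m}f$ for a convex function $\Phi$ with a semidefinite representation of size $O(mn)$. Here $m$ is any power of two. For a fixed $\epsilon$, the factor $3+\epsilon$ is thus reached at size $O(n\log n)$, which for large $n$ is less than the order of the Gram matrix in the usual sum of squares relaxation.

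The key step is an inequality of Cauchy–Schwarz type on the semidefinite cone. It allows us to run Heron's square root iteration on gauges. Averaging iterations for norms go back to Asplund [4]; see also Milman and Rotem [15]. In our setting each step doubles the size of the SDP and replaces the approximation factor $\kappa$ by $\sqrt{3\kappa}$.

We then derive a theorem of the alternative for systems of SOS-convex and convex quartic inequalities. The former are treated exactly and the latter up to a constant factor. We apply it to robust programs with nonnegative convex quartic objectives.

Finally, under an average-case hardness hypothesis, we show that no efficient construction of this kind exists in even degrees $d\ge6$. This result does not exclude small SDPs that are hard to find. We also leave open whether the factor $3$ for quartic forms can be reduced to $1$.

Section 2 constructs the semidefinite models. Section 3 proves the theorem of the alternative, and Section 4 treats robust programs. Section 5 concerns higher degrees. The Appendix writes out the matrix inequalities.

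## 2 Semidefinite Models of Convex Quartic Polynomials

In this Section, we approximate convex quartics by semidefinite representable functions.

We write $S^n$ for the symmetric $n\times n$ matrices with the trace inner product, $S^n_+$ for the positive semidefinite cone, and $|x|$ for the Euclidean norm. We assume $n\geq 2$. The *size* of a system of linear matrix inequalities (LMIs) is the sum of their orders. A *semidefinite representation* of a set is a system of LMIs whose solution set projects onto it. For a function, the term refers to its epigraph.

A quartic form $f$ can be written as $f(x)=T(x,x,x,x)$ with $T$ symmetric and four-linear. Define a self-adjoint linear map $\mathcal T:S^n\to S^n$ and a quadratic form $q$ on $S^n$ by
$$\langle \mathcal T(xx^T),yy^T\rangle=T(x,x,y,y),\qquad q(Q)=\langle Q,\mathcal TQ\rangle .$$
Then $q(xx^T)=f(x)$ and $\nabla^2f(x)=12\,\mathcal T(xx^T)$. So $f$ is convex if and only if $\mathcal T(S^n_+)\subseteq S^n_+$. The form $q$ need not be convex even when $f$ is. The next lemma serves as a substitute. Its rank-one ingredient (2.1) is known; see [9, 18].

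**Lemma 2.1. (Cauchy–Schwarz inequality on the semidefinite cone)** *Let $f$ be a convex quartic form. Then, for all $x\in\mathbb R^n$ and $Q\in S^n_+$,*
$$\langle \mathcal T(xx^T),Q\rangle\le\sqrt{3f(x)q(Q)} .$$

*Proof.* By convexity, for all $y\in\mathbb R^n$ and $t\in\mathbb R$,
$$0\le T(x+ty,x+ty,x-ty,x-ty)=f(x)-2t^2T(x,x,y,y)+t^4f(y).$$
Since $f\ge0$, it follows that
$$T(x,x,y,y)\le\sqrt{f(x)f(y)}. \tag{2.1}$$
Let $G$ be a centered Gaussian vector with covariance $Q$. The formula $\mathbb E\,G_iG_jG_kG_l=Q_{ij}Q_{kl}+Q_{ik}Q_{jl}+Q_{il}Q_{jk}$ and the symmetry of $T$ give
$$\mathbb Ef(G)=3q(Q). \tag{2.2}$$
Hence
$$\langle \mathcal T(xx^T),Q\rangle=\mathbb E\,T(x,x,G,G)\le\sqrt{f(x)}\;\mathbb E\sqrt{f(G)}\le\sqrt{3f(x)q(Q)}.\qquad\square$$

**Definition 2.2. (Averaging sequence)** *Let $f$ be a quartic form and let $\kappa\ge3$. For $j\ge 0$, put $\kappa_j=3(\kappa/3)^{2^{-j}}$ and $t_j=(3/\kappa_j)^{1/4}$. Starting from $\mathcal H_0=\{I\}$, define*
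$$N_j(Q)=\max_{H\in\mathcal H_j}\langle H,Q\rangle,\qquad \mathcal B_j=\{Q\in S^n_+:N_j(Q)\le1\},$$
$$N_j^\circ(H)=\max_{Q\in\mathcal B_j}\langle H,Q\rangle,\qquad \mathcal H_{j+1}=\frac{t_j}{2}\,\mathcal H_j+\frac1{2t_j}\,\mathcal T(\mathcal B_j).$$

Since $0\in\mathcal B_j$, induction shows that $\mathcal H_j$ contains a positive multiple of $I$, and that $\mathcal H_j$ and $\mathcal B_j$ are convex and compact. So the maxima exist. For $Q\in S^n_+$ and $H\in S^n$, the definitions give
$$\langle H,Q\rangle\le N_j^\circ(H)N_j(Q),\qquad N_{j+1}(Q)=\frac12\Big(t_jN_j(Q)+\frac1{t_j}N_j^\circ(\mathcal TQ)\Big). \tag{2.3}$$

Consider the cones
$$E_j=\{(Q,s):Q\in S^n_+,\ N_j(Q)\le s\},\qquad F_j=\{(H,s):H\in S^n,\ N_j^\circ(H)\le s\}.$$
Each has an explicit semidefinite representation by $2^j$ LMIs of order $n$ and $2^j$ scalar inequalities. This is Proposition 6.1 in the Appendix.

**Proposition 2.3. (Convergence of the averaging sequence)** *Let $f$ be a convex quartic form with*
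$$f(x)\le|x|^4\le\kappa f(x)\quad\text{for all }x. \tag{2.4}$$
*Then, for all $j\ge0$, we have $\mathcal H_j\subseteq S^n_+$ and*

(i) $q(Q)\le N_j(Q)^2$ *for all* $Q\in S^n_+$;

(ii) $N_j(xx^T)^2\le\kappa_jf(x)$ *for all* $x\in\mathbb R^n$.

*Proof.* The inclusion follows by induction from $\mathcal T(S^n_+)\subseteq S^n_+$.

[(i)] For $j=0$ we have $N_0(Q)=\operatorname{tr}Q$. By (2.2) and (2.4),
$$3q(Q)\le\mathbb E|G|^4=(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2\le3(\operatorname{tr}Q)^2 .$$
For the later terms, (2.3) and the arithmetic-geometric mean inequality give
$$N_{j+1}(Q)^2\ge N_j(Q)N_j^\circ(\mathcal TQ)\ge\langle Q,\mathcal TQ\rangle=q(Q).$$

[(ii)] The case $j=0$ is (2.4). Suppose that (ii) holds for $j$. By (i), we have $q\le1$ on $\mathcal B_j$. Lemma 2.1 therefore gives
$$N_j^\circ(\mathcal T(xx^T))\le\sqrt{3f(x)}.$$
This bound does not involve $\kappa_j$. Substituting it in (2.3), we obtain
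$$N_{j+1}(xx^T)\le\frac12\Big(t_j\sqrt{\kappa_j}+\frac{\sqrt3}{t_j}\Big)\sqrt{f(x)}=(3\kappa_j)^{1/4}\sqrt{f(x)}.$$
Since $\sqrt{3\kappa_j}=\kappa_{j+1}$, statement (ii) holds for $j+1$. □

We now reach our main result.

**Theorem 2.4. (Semidefinite models of convex quartic forms)** *Let $f$ be a convex quartic form on $\mathbb R^n$ and let $m=2^j$. There is a convex function $\Phi$ with a semidefinite representation of size at most $(m+1)(n+1)+2$ such that*
$$f(x)\le\Phi(x)\le3n^{2/m}f(x)\quad\text{for all }x\in\mathbb R^n.$$
*In particular, for $0<\epsilon\le1$, the factor $3+\epsilon$ is achieved with size $O(\epsilon^{-1}n\log n)$.*

*Proof.* If $f=0$, take $\Phi=0$. Otherwise $f^{1/4}$ is even, positively homogeneous and has convex sublevel sets, so it is a seminorm. Let $r$ be the codimension of its kernel. John's theorem [13] says that a norm on $\mathbb R^r$ is within a factor $\sqrt r$ of a Euclidean norm. Hence $f(x)=\tilde f(Mx)$ for some $M\in\mathbb R^{r\times n}$ and some convex quartic form $\tilde f$ on $\mathbb R^r$ that satisfies (2.4) with $\kappa=3n^2$.

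Apply Definition 2.2 to $\tilde f$ and put
$$\Phi(x)=N_j(uu^T)^2=\Big(\max_{H\in\mathcal H_j}u^THu\Big)^2,\qquad u=Mx. \tag{2.5}$$
The two bounds follow from Proposition 2.3, because $\kappa_j=3n^{2/m}$.

As $\mathcal H_j\subseteq S^r_+$, the function $\Phi$ is the fourth power of a seminorm, and $N_j$ is monotone in the semidefinite order. So $\Phi(x)\le v$ if and only if there exist $Q$ and $s$ with
$$(Q,s)\in E_j,\qquad\begin{pmatrix}Q&Mx\\(Mx)^T&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}v&s\\s&1\end{pmatrix}\succeq0 .$$
This representation has the stated size. Finally, $3n^{2/m}\le3+\epsilon$ once $m\ge8\epsilon^{-1}\ln n$. □

**Remark 2.5. (Construction from the coefficients)** John's ellipsoid can be avoided. Let $A=\mathcal T(I)$. Positivity of $\mathcal T$ and Lemma 2.1 give
$$f(x)\le|x|^2\,x^TAx,\qquad (x^TAx)^2\le3f(x)\operatorname{tr}A.$$
So $\ker A$ is the zero set of $f$. On its orthogonal complement, a multiple of $f$ satisfies (2.4) with $\kappa=3n\rho^2$, where $\rho$ is the ratio of the largest to the smallest nonzero eigenvalue of $A$. For rational $f$, the number $\log\kappa$ is polynomial in the input length. Rounding the $t_j$ to nearby rationals preserves (i) and changes (ii) only slightly. Thus, for fixed $\epsilon$, a model with factor $3+\epsilon$ can be written down in polynomial time.

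Now let $g$ be a convex polynomial of degree at most four. Fix a point $z$, called the *center*, and let $\ell$ be the tangent affine function of $g$ at $z$. For $0<\theta\le1$, define the convex polynomial
$$g^\theta=\ell+\theta(g-\ell)\le g.$$

**Corollary 2.6. (Semidefinite models of convex quartic polynomials)** *There is a function*
$$\hat g(x)=c(x)+\gamma\,\Phi(x-z), \tag{2.6}$$
*with $c$ convex quadratic, $\gamma>0$ and $\Phi$ as in Theorem 2.4, such that*
$$g^\theta\le\hat g\le g,\qquad\theta=1/20 .$$
*It has a semidefinite representation of size $O(n\log n)$. If the Taylor expansion of $g$ at $z$ has no cubic term, one can take $\theta=1/(3+\epsilon)$ with size $O(\epsilon^{-1}n\log n)$.*

*Proof.* Write $(g-\ell)(z+h)=g_2(h)+g_3(h)+g_4(h)$ with $g_k$ homogeneous of degree $k$. The forms $g_2$ and $g_4$ are convex, being limits of rescalings of $g-\ell$. Let $\Phi$ be a model of $g_4$ from Theorem 2.4. If $g_3=0$, take $(\hat g-\ell)(z+\cdot)=g_2+\Phi/(3+\epsilon)$.

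In general, convexity along lines gives $2g_2+6tg_3+12t^2g_4\ge0$ for all $t\in\mathbb R$. Hence $g_3^2\le\frac83g_2g_4$, and so $|g_3|\le\alpha g_2+\beta g_4$ whenever $\alpha,\beta>0$ and $\alpha\beta=\frac23$. Taking $\alpha=\frac78$ and $\alpha=\frac32$, we get
$$\tfrac18g_2+\tfrac5{21}g_4\le g_2+g_3+g_4\le\tfrac52g_2+\tfrac{13}9g_4 .$$
Choose $\Phi$ with $g_4\le\Phi\le\frac{65}{21}g_4$, and take $(\hat g-\ell)(z+\cdot)=\frac18g_2+\frac1{13}\Phi$. The left inequality gives $\hat g\le g$. The right one gives $\hat g\ge g^{1/20}$, since $\frac{20}{13}\ge\frac{13}9$. The quadratic part needs one further LMI, of order $n+1$. □

## 3 Alternative Theorems for Convex Quartic Inequality Systems

In this Section, we turn the models into infeasibility certificates.

Let $\Sigma^2_d[x]$ denote the sums of squares of degree at most $d$. A polynomial is *SOS-convex* if its Hessian equals $W(x)W(x)^T$ for a matrix polynomial $W$. Convex quadratics are SOS-convex, and a nonnegative SOS-convex polynomial is a sum of squares (see [11] and [12, Remark 2.3]). We also need the following consequence of the strong separation theorem in [12].

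**Lemma 3.1.** *If $p_1,\dots,p_k$ are convex polynomials and the system $p_i(x)\le0$, $i=1,\dots,k$, has no solution, then $\sum_i\lambda_ip_i\ge1$ on $\mathbb R^n$ for some $\lambda\in\mathbb R^k_+$.*

*Proof.* By [12, Lemma 2.4], two disjoint sets, each defined by finitely many convex polynomial inequalities, can be strongly separated. Apply this to $\{(x,r):p_i(x)\le r_i\text{ for all }i\}$ and $\mathbb R^n\times(-\mathbb R^k_+)$. A linear functional that is bounded above on the second set has the form $\lambda^Tr$ with $\lambda\ge0$, and its supremum there is $0$. So $\inf_x\sum_i\lambda_ip_i(x)>0$, and we rescale $\lambda$. □

For a model $\hat g$ given by (2.5) and (2.6), let $\mathcal K(\hat g)$ be the set of pairs $(\lambda,\varphi)$ such that $\varphi$ is the quadratic polynomial
$$\varphi(x)=\lambda c(x)+\gamma\,(2u^THu-\tau),\qquad u=M(x-z),$$
for some $H,s,\tau$ with
$$(H,s)\in F_j,\qquad\begin{pmatrix}\lambda&s\\s&\tau\end{pmatrix}\succeq0 .$$
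If $\Phi=0$, we take $H=0$. The cone $\mathcal K(\hat g)$ has a semidefinite representation within the size bounds of Corollary 2.6.

Writing $N=N_j(uu^T)$, we have $2u^THu-\tau\le2sN-\tau\le\lambda N^2$ by (2.3). Hence
$$(\lambda,\varphi)\in\mathcal K(\hat g)\ \Longrightarrow\ \lambda\ge0\ \text{ and }\ \varphi\le\lambda\hat g\le\lambda g. \tag{3.1}$$
The next lemma shows that these quadratic minorants suffice.

**Lemma 3.2. (Reduction to sums of squares)** *Let $p$ be SOS-convex of degree at most $d$, where $d\ge2$. Let $\hat g_1,\dots,\hat g_k$ be models as in Corollary 2.6, and let $\lambda\in\mathbb R^k_+$. If $\Psi=p+\sum_i\lambda_i\hat g_i$ is nonnegative on $\mathbb R^n$, then there exist $\varphi_i$ with $(\lambda_i,\varphi_i)\in\mathcal K(\hat g_i)$ and $p+\sum_i\varphi_i\in\Sigma^2_d[x]$.*

*Proof.* We first show that $\Psi$ attains its minimum. It is the sum of a convex polynomial and fourth powers of translated seminorms. Let $e$ be a recession direction of $\Psi$. The polynomial part has an affine minorant, so each seminorm that occurs with positive weight vanishes at $e$. Thus $t\mapsto\Psi(x+te)$ is a nonincreasing nonnegative polynomial, and so is constant. A finite convex function that is constant along all its recession directions attains its minimum [19, Theorem 27.1(b)]. Let $\bar x$ be a minimizer.

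Write $\hat g_i=c_i+\gamma_i\psi_i^2$, where $\psi_i(x)=\max_Hu_i^THu_i$ as in (2.5) and $u_i=M_i(x-z_i)$. The maximizing matrices at $\bar x$ form a compact convex set. So each subgradient of $\psi_i$ at $\bar x$ is the gradient of $u_i^THu_i$ for one maximizer $H$. Since $0\in\partial\Psi(\bar x)$, we can choose maximizers $\bar H_i\succeq0$ such that, with $a_i=\psi_i(\bar x)$ and
$$\varphi_i=\lambda_ic_i+\gamma_i\lambda_i\,(2a_i\,u_i^T\bar H_iu_i-a_i^2),$$
the polynomial $p+\sum_i\varphi_i$ has zero gradient at $\bar x$. Its value there is $\Psi(\bar x)\ge0$. As it is SOS-convex, it is nonnegative, and hence a sum of squares.

Finally, $(\lambda_i,\varphi_i)\in\mathcal K(\hat g_i)$, with $s=\lambda_ia_i$, $H=s\bar H_i$ and $\tau=\lambda_ia_i^2$. □

**Theorem 3.3. (Approximate alternative for convex quartic systems)** *Let $h_1,\dots,h_l$ be SOS-convex polynomials of degree at most $d$, where $d\ge2$. Let $g_1,\dots,g_k$ be convex polynomials of degree at most four, with arbitrary centers and with models $g_i^\theta\le\hat g_i\le g_i$ from Corollary 2.6. Consider the statements:*

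(1) $\exists\,x\in\mathbb R^n$: $h_r(x)\le0$ *for all $r$, and* $g_i(x)\le0$ *for all $i$;*

(1$_\theta$) $\exists\,x\in\mathbb R^n$: $h_r(x)\le0$ *for all $r$, and* $g_i^\theta(x)\le0$ *for all $i$;*

(2) $\big(\exists\,\mu\in\mathbb R^l_+,\ (\lambda_i,\varphi_i)\in\mathcal K(\hat g_i),\ \sigma\in\Sigma^2_d[x]\big)\quad\sum_r\mu_rh_r+\sum_i\varphi_i=1+\sigma$.

*Then at most one of* (1) *and* (2) *holds, and at least one of* (1$_\theta$) *and* (2) *holds.*

*Proof.* [(2) ⇒ Not (1)] At a solution of (1), the left side of the identity in (2) is nonpositive by (3.1), while the right side is at least $1$.

[Not (1$_\theta$) ⇒ (2)] Lemma 3.1 gives $\mu,\lambda\ge0$ with $\sum_r\mu_rh_r+\sum_i\lambda_ig_i^\theta\ge1$. Since $\hat g_i\ge g_i^\theta$, Lemma 3.2 applies with $p=\sum_r\mu_rh_r-1$. □

For fixed $d$ and $\theta$, statement (2) is an LMI feasibility problem of polynomial size. With $k=0$ we recover the infeasibility certificate of [12, Theorem 2.5]. If $g_i=f_i-1$ for convex quartic forms $f_i$, we can take the centers at $0$. The quartic constraints then read $f_i(x)\le1$ in (1) and $f_i(x)\le3+\epsilon$ in (1$_\theta$).

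## 4 Robust Convex Quartic Programs

In this Section, we consider the robust model of [12] with convex quartic objective data:
$$(RP)\qquad\inf_{x\in A}\ \max_{y\in B}\ \Big\{g_0(x)+\sum_{i=1}^ky_ig_i(x)\Big\}.$$
Here $A=\{x:h_r(x)\le0,\ r=1,\dots,l\}$ is nonempty, and the $h_r$ are SOS-convex of degree at most $d$, where $d\ge2$. The uncertainty set $B\subseteq\mathbb R^k_+$ is nonempty, compact and defined by an LMI. The $g_i$ are nonnegative convex polynomials of degree at most four.

A convex polynomial that is bounded below attains its minimum [6]. We center each $g_i$ at a minimizer. Its tangent function is then a nonnegative constant, so Corollary 2.6 gives
$$\theta g_i\le\hat g_i\le g_i .$$
Here $\theta=1/20$ in general, and $\theta=1/(3+\epsilon)$ if all the $g_i$ are quartic forms. With $y_0=1$, consider
$$(SDP)\qquad\sup\Big\{v:\ y\in B,\ \mu\in\mathbb R^l_+,\ (y_i,\varphi_i)\in\mathcal K(\hat g_i),\ \sum_{i=0}^k\varphi_i+\sum_r\mu_rh_r-v\in\Sigma^2_d[x]\Big\}.$$

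**Theorem 4.1. (Single SDP bounds for robust convex quartic programs)** *Under these assumptions, and with no constraint qualification,*
$$\theta\,\inf(RP)\le\sup(SDP)\le\inf(RP).$$

*Proof.* For a feasible point of $(SDP)$ and any $x\in A$, (3.1) gives $v\le\sum_i\varphi_i(x)\le\sum_iy_ig_i(x)$. This proves the right inequality.

Let $v^*=\inf(RP)$, which is finite. Since $B$ is compact, the convex-concave minimax theorem provides $\bar y\in B$ such that $\bar g=\sum_{i=0}^k\bar y_ig_i\ge v^*$ on $A$. For $v<\theta v^*$, the system
$$\theta\bar g(x)-v\le0,\qquad h_r(x)\le0,\quad r=1,\dots,l,$$
has no solution. In Lemma 3.1, the multiplier of the first inequality must be positive, because $A\ne\emptyset$. Dividing by it gives $\mu\ge0$ with
$$0\le\theta\bar g+\sum_r\mu_rh_r-v\le\sum_{i=0}^k\bar y_i\hat g_i+\sum_r\mu_rh_r-v .$$
By Lemma 3.2, the value $v$ is feasible for $(SDP)$. Letting $v\uparrow\theta v^*$ completes the proof. □

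For a problem without uncertainty, recentering removes the constant factor. The argument is that of iterative refinement for $\ell_p$ regression [1].

**Corollary 4.2. (Dimension-free convergence of successive SDPs)** *Let $g$ be a convex polynomial of degree at most four, with minimum $g^*$ on a nonempty compact semidefinite representable set $C$. Given $x_k\in C$, let $\ell$ and $\hat g$ be as in Corollary 2.6 with center $x_k$ and $\theta=1/20$. Let $x_{k+1}$ minimize $\ell+20(\hat g-\ell)$ over $C$. Then*
$$g(x_{k+1})-g^*\le\tfrac{19}{20}\,\big(g(x_k)-g^*\big).$$

*Proof.* Put $R(h)=(\hat g-\ell)(x_k+h)$. It is a sum of nonnegative terms that are homogeneous of degrees two and four, so $R(\theta h)\le\theta^2R(h)$. Also $g\le\ell+20(\hat g-\ell)$. Let $x_k+h$ minimize $g$ over $C$. Comparing $x_{k+1}$ with $x_k+\theta h\in C$, we get
$$g(x_{k+1})\le g(x_k)+\theta\big(\nabla g(x_k)^Th+R(h)\big)\le g(x_k)+\theta\big(g^*-g(x_k)\big).\qquad\square$$

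## 5 Convex Forms of Higher Degree

In this Section, we show that the construction has no efficient analogue in higher degrees, conditionally on a hardness hypothesis. Algorithms here compute with real numbers at unit cost, and tests may draw Gaussian random variables.

A system of LMIs defines a convex set whether or not the polynomial used to build it is convex. This is the only feature of SDPs that we use.

**Definition 5.1. (Efficient convex model)** *An efficient convex model in degree $d$ assigns to every form $f$ of degree $d$ on $\mathbb R^n$ a convex function $\Phi_f:\mathbb R^n\to\mathbb R$. It comes with a polynomial-time algorithm which, given $f$ and $x$ with $|x|\le2$, returns an affine function $\ell\le\Phi_f$ with $\ell(x)\ge\Phi_f(x)-\frac14$. The model has factor $K=K(n)$ if $f\le\Phi_f\le Kf$ whenever $f$ is convex and*
$$n^{-1}|x|^d\le f(x)\le2|x|^d\quad\text{for all }x. \tag{5.1}$$

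**Remark 5.2.** For $d=4$, Section 2 gives such a model with factor $3+\epsilon$. Condition (5.1) bounds the coefficients of $f$ by an absolute constant; if they exceed it, put $\Phi_f=0$. Otherwise apply Definition 2.2 to $f/2$ with $\kappa=3n$, and put
$$\Phi_f(x)=2\min\{s^2:(Q,s)\in E_j,\ Q\succeq xx^T\}.$$
The recursion in Proposition 6.1 has depth $O(\log\log n)$, and each step enlarges the bounds on the variables by a factor polynomial in $n$. A strictly feasible point is obtained by taking $Q=xx^T+I$, the auxiliary matrices equal to $I$, and the scalars large. So the ellipsoid method applies in polynomial time.

The *spiked tensor problem* of order $r$ with signal $\lambda$ asks us to distinguish
$$\mathsf H_0:\ Y=G\qquad\text{from}\qquad\mathsf H_1:\ Y=\lambda s^{\otimes r}+G.$$
Here $G\in(\mathbb R^n)^{\otimes r}$ has independent standard Gaussian entries, and $s$ is uniform on $\{\pm n^{-1/2}\}^n$. Known polynomial-time tests need $\lambda\ge n^{r/4-o(1)}$, and this exponent is conjectured to be optimal [14, 16]. We use the following form of the conjecture.

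**Hypothesis ST$(r)$.** *For $\lambda=n^{r/4-3/20}$, no polynomial-time test rejects $\mathsf H_0$ with probability $o(1)$ under $\mathsf H_0$ and with probability at least $\frac12-o(1)$ under $\mathsf H_1$.*

**Theorem 5.3. (Conditional failure beyond degree four)** *Let $d\ge6$ be even and assume* ST$(d+1)$. *Then no efficient convex model in degree $d$ has factor $n^{1/20}$.*

*Proof.* Suppose that such a model exists. We use it in $n+1$ variables, with $K=(n+1)^{1/20}$, to build a test. Put $\tau=n^{-0.58}$ and $\mu=n^{-0.07}$.

*Step 1: Tensors of lower order.* Let $G'$ denote fresh noise. The following operations preserve both hypotheses and the spike $s$.

- The tensors $(Y\pm G')/\sqrt2$ have independent noise and signal $\lambda/\sqrt2$. This is Gaussian cloning [8].
- Taking the trace over two indices and dividing by $\sqrt n$ lowers the order by two and divides the signal by $\sqrt n$.
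- Setting one index equal to $1$ lowers the order by one and multiplies the signal by $s_1=\pm n^{-1/2}$.
- For $|\rho|\le1$, passing to $\rho Y+\sqrt{1-\rho^2}\,G'$ multiplies the signal by $\rho$.

We run the whole test for both guesses of the sign of $s_1$ and reject if either guess leads to rejection. So we may assume that this sign is known.

Each order $k\in\{3,\dots,d\}$ is reached from $d+1$ in at most $(d-2)/2$ reductions. After a bounded number of clonings, the remaining signal is at least a constant times $\lambda n^{-(d-2)/4}=n^{3/5}$. Hence we can produce any fixed number of tensors of these orders, with spike $s$, independent noise, and any prescribed signals of size $O(1/\tau)$.

*Step 2: A random form.* Fix $c_0\in\{0,1\}$ and real constants $c_3,\dots,c_d$. For $3\le k\le d$, produce $Y_k$ of order $k$ with signal $c_k\tau^{-1}\binom dk^{-1/2}$. Let $Y_0,Y_1,Y_2$ be fresh noise of orders $0,1,2$. For $u=(u_0,u')\in\mathbb R\times\mathbb R^n$, put
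$$F(u)=c_0u_0^d+\tau\sum_{k=0}^d\binom dk^{1/2}u_0^{d-k}\langle Y_k,u'^{\otimes k}\rangle+\mu|u|^d .$$
Draw a uniformly random orthogonal matrix $O$, and let $f=F\circ O^T$, $e=O(1,0)$ and $e'=O(0,s)$. The test knows $f$, $O$ and $e$. Under $\mathsf H_1$,
$$f(u)=c_0\langle e,u\rangle^d+\sum_{k=3}^dc_k\langle e,u\rangle^{d-k}\langle e',u\rangle^k+\tau W(u)+\mu|u|^d. \tag{5.2}$$
Here $(e,e')$ is a uniformly random orthonormal pair. The form $W$ is centered Gaussian with $\mathbb E\,W(u)W(v)=\langle u,v\rangle^d$. By rotation invariance it is independent of $(e,e')$.

Under $\mathsf H_0$, formula (5.2) holds without the middle sum. The form $W$ has the law of $\langle G,u^{\otimes d}\rangle$ for a standard Gaussian tensor $G$ on $\mathbb R^{n+1}$. A union bound over a net shows that this multilinear form is $O(\sqrt n)$ on unit vectors, with probability $1-o(1)$. Now $\tau\sqrt n=o(\mu)$ and $\nabla^2|u|^d\succeq d|u|^{d-2}I$. So, with probability $1-o(1)$ under $\mathsf H_0$, the form $f$ is convex and
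$$c_0\langle e,u\rangle^d+\tfrac\mu2|u|^d\le f(u)\le c_0\langle e,u\rangle^d+2\mu|u|^d. \tag{5.3}$$
On this event (5.1) holds for large $n$, and so $f\le\Phi_f\le Kf$.

*Step 3: Two views of one form.* Consider the binary form
$$p(\alpha,\beta)=\alpha^{d-5}(\alpha-\beta)^3(\alpha^2+3\alpha\beta+6\beta^2)=\alpha^d-10\alpha^{d-3}\beta^3+15\alpha^{d-4}\beta^4-6\alpha^{d-5}\beta^5 .$$
We perform Step 2 twice.

In run A, the $c_k$ are the coefficients of $p$. Thus $c_0=1$. We put $x=e$ and $\xi=e'$, so the test knows $x$.

In run B, the $c_k$ are the coefficients of $p$ in the variables $\alpha'=(\alpha+\beta)/\sqrt2$ and $\beta'=(\alpha-\beta)/\sqrt2$. This is admissible, with $c_0=0$, because $\beta'^3$ divides $p$. We put $x=(e+e')/\sqrt2$ and $\xi=(e-e')/\sqrt2$, so the test knows $x+\xi=\sqrt2\,e$.

In both runs write $y=x+\xi$. Under $\mathsf H_1$, the triple $(f,x,\xi)$ has the same law in the two runs: $(x,\xi)$ is a uniformly random orthonormal pair, and
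$$f(u)=p(\langle x,u\rangle,\langle\xi,u\rangle)+\tau W(u)+\mu|u|^d .$$

*Step 4: The test.* Let $\ell_x$ and $\ell_y$ be the outputs of the model's algorithm at $x$ and $y$. In run B we compute $\ell_y$ and reject if $\ell_y(y)>\frac14$.

In run A we compute $\ell_x$ and its gradient $a$. Let $b\in\mathbb R^n$ consist of the last $n$ coordinates of $O^Ta$. Let $Y'$ be a further tensor from Step 1, of order three and signal $1/\tau$. We reject if
$$\ell_x(x)<\tfrac34,\qquad\text{or}\qquad|a|>2^{d+1}K,\qquad\text{or}\qquad|\langle Y',b^{\otimes3}\rangle|>|b|^3\ln n. \tag{5.4}$$

Suppose that $\mathsf H_0$ holds, and work on the event from Step 2. In run B, (5.3) gives $\ell_y(y)\le Kf(y)=O(K\mu)=o(1)$. In run A, we have $\ell_x(x)\ge f(x)-\frac14\ge\frac34$. Also $\ell_x\le2^{d+1}K$ on the unit ball about $x$, so $|a|\le2^{d+1}K$. The third event in (5.4) has probability $o(1)$, as $Y'$ is independent of $b$. So the test rejects with probability $o(1)$.

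Suppose that $\mathsf H_1$ holds. The event $\ell_y(y)>\frac14$ has the same probability $\pi$ in both runs, and run B rejects with probability $\pi$. In run A, outside this event, we have $\ell_x(y)\le\Phi_f(y)\le\frac12$. If neither of the first two conditions in (5.4) holds, then
$$\langle b,s\rangle=\langle a,\xi\rangle=\ell_x(y)-\ell_x(x)\le-\tfrac14,\qquad|b|\le2^{d+1}K .$$
Given $b$ and $s$, the variable $\langle Y',b^{\otimes3}\rangle/|b|^3$ is then Gaussian with variance one. Its mean has absolute value at least $\tau^{-1}(2^{d+3}K)^{-3}$, which is of order $n^{0.43}$. So run A rejects with probability at least $1-\pi-o(1)$.

Thus the test rejects with probability at least $\max\{\pi,1-\pi\}-o(1)\ge\frac12-o(1)$. This contradicts ST$(d+1)$. □

## 6 Appendix: LMI Description of $E_j$ and $F_j$

**Proposition 6.1. (Recursive LMI description)** *For any quartic form $f$, convex or not,*
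$$E_0=\{(Q,s):Q\succeq0,\ \operatorname{tr}Q\le s\},\qquad F_0=\{(H,s):H\preceq sI,\ s\ge0\},$$
*and, with $t=t_j$,*
$$(Q,s)\in E_{j+1}\iff\exists\,r\in\mathbb R:\quad(Q,r)\in E_j,\quad(\mathcal TQ,\ 2ts-t^2r)\in F_j,$$
$$(H,s)\in F_{j+1}\iff\exists\,Q\in S^n:\quad\Big(Q,\frac s{2t}\Big)\in E_j,\quad\Big(H-\mathcal TQ,\ \frac{ts}2\Big)\in F_j .$$
*Consequently, each of $E_j$ and $F_j$ is represented by $2^j$ LMIs of order $n$ and $2^j$ scalar inequalities.*

*Proof.* The case $j=0$ follows from $N_0=\operatorname{tr}$. The first equivalence restates the identity in (2.3).

For the second, note that both sides force $s\ge0$. We claim that, for $s\ge0$ and every $j$,
$$N_j^\circ(H)\le s\iff H\in s\mathcal H_j-S^n_+ . \tag{6.1}$$
The implication from right to left is immediate. The set on the right is closed and convex, because $\mathcal H_j$ is compact and convex. If $H$ lies outside it, a separating matrix $Q$ must be positive semidefinite and satisfy $\langle H,Q\rangle>sN_j(Q)$. Then $N_j^\circ(H)>s$ by (2.3). This proves (6.1).

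By (6.1), the pair $(H,s)$ lies in $F_{j+1}$ exactly when
$$H\in\frac{ts}2\,\mathcal H_j+\mathcal T\Big(\frac s{2t}\,\mathcal B_j\Big)-S^n_+ .$$
Now $Q\in\frac s{2t}\mathcal B_j$ is equivalent to $(Q,\frac s{2t})\in E_j$. A second use of (6.1) gives the stated equivalence. Each step uses one copy of $E_j$ and one copy of $F_j$, so the count follows by induction. □
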